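# A LOWER BOUND FOR MODIFIED LDLᵀ FACTORIZATION OF RANDOM INDEFINITE MATRICES UNDER EVERY PIVOTING STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Cholesky algorithms of Moré and Sorensen and of Cheng and Higham factorize $PAP^T=LDL^T$ and add a positive semidefinite matrix to each $1\times1$ or $2\times2$ block of $D$. We ask how small the resulting perturbation can be made by pivoting. Let $A=Q\Lambda Q^T$ be nonsingular of order $n$, with $Q$ Haar distributed, and suppose that for each sign a fixed fraction of the eigenvalues have that sign and modulus comparable to $\|A\|_2$. We prove that for large $n$, with probability at least $1-n^{-n}$, *every* permutation and *every* choice of pivot sizes gives a perturbation at least $cn/\log n$ times the distance to the positive semidefinite matrices, in every unitarily invariant norm. The same lower bound holds for $\kappa_2(L)$. In the trace norm the result is sharp up to logarithmic factors: without any pivoting, and with zero tolerance, the ratio is $O(n\log n)$ with any prescribed probability less than 1. The main tool is a resolvent estimate for nested principal submatrices that holds for all $n!$ orderings at once.

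**Key words.** modified Cholesky factorization, symmetric indefinite factorization, pivoting, random matrix, lower bound

**AMS subject classifications.** 65F05, 60B20

## 1. Introduction.

A modified Cholesky algorithm takes a symmetric matrix $A$ and returns a factorization of a nearby positive (semi)definite matrix $A+E$. One of its main objectives is that $\|E\|$ be comparable to

$$\mu(A,\delta)=\min\{\,\|\Delta A\|:\lambda_{\min}(A+\Delta A)\ge\delta\,\},$$

where $\delta\ge0$ is a tolerance. Moré and Sorensen [10] and Cheng and Higham [4] compute a block factorization and then alter its middle factor:

$$PAP^T=LDL^T,\qquad P(A+E)P^T=L(D+F)L^T. \tag{1.1}$$

Algorithm MC of [4] uses the bounded Bunch–Kaufman pivoting strategy [2]. For indefinite $A$ and $\delta=0$ it satisfies $\|E\|_2\le\kappa_2(LL^T)\,|\lambda_{\min}(A)|$, so it performs well whenever $L$ is well conditioned. In the experiments of [4], mostly on random matrices $Q\Lambda Q^T$ of order up to 100, the Frobenius norm ratio $\|E\|_F/\mu_F(A,\delta)$ was often close to 1, though sometimes much larger.

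The analysis in [4] is not tied to one pivoting strategy, so one may hope that a better strategy would keep this ratio moderate. We show that the hope fails already on the indefinite random test matrices of [4]. With overwhelming probability the ratio is at least $cn/\log n$ for all pivot sequences simultaneously. The result therefore covers every deterministic or randomized strategy, including that of [6], and even an exhaustive search.

For comparison, adding $\|A\|_\infty I$ to these matrices costs $O(n^2)$ operations and gives a ratio of $O(\sqrt n)$. Asymptotically, the best pivoted version of Algorithm MC makes a larger perturbation than this crude shift.

We know of no earlier lower bound of this kind. Fang and O'Leary [5] catalog modified Cholesky algorithms, with upper bounds and experiments. Nearly semidefinite examples with a large ratio are easy to find; one is $I-(1+\epsilon)ee^T/n$, with $e$ the vector of ones and $\epsilon$ tiny. There $E$ is still small relative to $A$, whereas we obtain $\|E\|_2\ge c(n/\log n)\|A\|_2$.

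The closest result valid for all pivoting strategies concerns the growth factor of LU factorization. Higham and Higham [8] bound the last pivot below by $1/\max_{i,j}|(A^{-1})_{ij}|$, and Higham, Higham, and Pranesh [7] deduce entrywise growth of order at least $n/\log n$ for Haar orthogonal matrices. For $A=Q\Lambda Q^T$ with equally many eigenvalues $1$ and $-1$, that argument exhibits one elimination step whose update has 2-norm at least of order $\sqrt{n/\log n}$. We exhibit order $n$ steps whose updates have 2-norm at least of order $n/\log n$. In the other direction, Shah and Urschel [12] show that every nonsingular matrix has a row permutation with polynomial growth, and upper bounds for growth on random matrices are given in [11], [14].

Section 2 states the lower bound, and sections 3 and 4 prove it. Section 5 shows that in the trace norm it is attained, up to logarithmic factors, without pivoting. Exact arithmetic is assumed throughout.

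## 2. Pivoting strategies and test matrices.

We describe a pivoting strategy only through its output. A *$b$-factorization* of a nonsingular symmetric matrix $A\in\mathbb R^{n\times n}$ is a factorization $PAP^T=LDL^T$ in which $P$ is a permutation matrix, $L$ is unit lower triangular, and $D=\operatorname{diag}(D_j)$ has blocks of order at most $b$. The usual case is $b=2$. No bound is imposed on the elements of $L$.

A *modification* is a matrix $F=\operatorname{diag}(F_j)$, partitioned like $D$, such that

$$F\succeq0,\qquad D+F\succeq0. \tag{2.1}$$

It produces the perturbation $E=P^TLFL^TP$ in (1.1). Replacing each eigenvalue $\lambda$ of $D_j$ by $\max(\lambda,\delta)$, as in [4], is a modification. So is replacing it by $\max(|\lambda|,\delta)$, as in [10].

Let $L_j$ be the $j$th block column of $L$ and put $X_j=L_jD_jL_j^T$, so that $PAP^T=\sum_jX_j$. Suppose that the $j$th pivot has order $\beta$ and is taken from the Schur complement $S$ of order $m$. If $W$ comprises the first $\beta$ columns of $I_m$ then, apart from a border of zeros,

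$$X_j=SW(W^TSW)^{-1}W^TS. \tag{2.2}$$

Thus $X_j$ is the difference of two consecutive Schur complements, padded with zeros.

Write $\|\cdot\|_*$ for the trace norm. By (2.1), $X_j$ is also the difference of the positive semidefinite matrices $L_j(D_j+F_j)L_j^T$ and $L_jF_jL_j^T$. The triangle inequality gives

$$\sum_j\|X_j\|_*\le\operatorname{trace}(A)+2\operatorname{trace}(E). \tag{2.3}$$

It therefore suffices to show that many of the $X_j$ are large.

For $0<\gamma\le1/2$, call a symmetric matrix of order $n$ *$\gamma$-indefinite* if it is nonsingular, has 2-norm at most 1, and has at least $\gamma n$ eigenvalues in each of $[-1,-\gamma]$ and $[\gamma,1]$.

**THEOREM 2.1.** *For each $\gamma$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le b\le cn/\log n$. Let $A=Q\Lambda Q^T$, where $\Lambda$ is a fixed $\gamma$-indefinite matrix and $Q$ is a Haar distributed orthogonal matrix. With probability at least $1-n^{-n}$, every $b$-factorization of $A$ and every modification of it satisfy*

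$$\operatorname{trace}(E)\ge\frac{cn^2}{b\log n},\qquad \kappa_2(L)\ge\max_j\|X_j\|_2\ge\frac{cn}{b\log n}. \tag{2.4}$$

In any unitarily invariant norm, $\|E\|\ge n^{-1}\operatorname{trace}(E)\|I\|$, as is seen by diagonalizing $E$ and averaging over permutations of its diagonal. Also $\mu(A,\delta)\le2\|I\|$ for $0\le\delta\le1$. For all such norms and tolerances, (2.4) therefore implies

$$\frac{\|E\|}{\mu(A,\delta)}\ge\frac{cn}{2b\log n}. \tag{2.5}$$

This covers both of the measures $r_F$ and $r_2$ used in [4].

By conditioning, the theorem extends to random $\Lambda$ independent of $Q$. Spectra drawn uniformly from $[-1,1]$ or $[-1,10^4]$, as in [4], are after scaling $\gamma$-indefinite for a fixed $\gamma$ with probability tending to 1. The same is true for the Gaussian orthogonal ensemble.

## 3. Resolvent estimates for all orderings.

Given $P$, let $C_m$ be the trailing $m\times m$ principal submatrix of $C=(PAP^T)^{-1}$. Whenever the Schur complement of order $m$ exists, it equals $C_m^{-1}$. Our aim is to control the spectrum of $C_m$ near zero on the scale $(\log n)/n$.

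For $z$ with $\eta=\operatorname{Im}z>0$, define

$$G_m(z)=(C_m-zI)^{-1},\qquad s_m(z)=\frac1n\operatorname{trace}G_m(z),\qquad q_m(z)=e_1^TG_m(z)e_1.$$

The spectral decomposition of $C_m$ gives

$$\|G_m\|_2\le\frac1\eta,\qquad \|G_m\|_F^2=\frac{n\operatorname{Im}s_m}{\eta},\qquad \left|\frac{s_m'}{s_m}\right|\le\frac1\eta,\qquad \left|\frac{q_m'}{q_m}\right|\le\frac1\eta. \tag{3.1}$$

Since $q_m=\det(C_{m-1}-zI)/\det(C_m-zI)$, logarithmic differentiation yields

$$s_{m-1}=s_m-\frac{q_m'}{nq_m},\qquad |s_{m-1}-s_m|\le\frac1{n\eta}. \tag{3.2}$$

For a fixed ordering, $q_m$ is typically close to $(n/m)s_m$. Then (3.2) is a discrete form of the Burgers-type equation that governs the limiting spectra of random principal submatrices; see Shlyakhtenko and Tao [13]. Following the characteristics of such an equation is an established way to prove local spectral laws [9], [16], and local laws for Haar models are proved in [3].

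The difficulty here is that the ordering is chosen after $A$ has been seen, and the failure probabilities in the usual local laws are too large for a union bound over $n!$ orderings. We apply the union bound only to the *sum* of the errors along an ordering. We then show deterministically that a bound on this sum is enough.

### 3.1. The total error.

We need a standard concentration inequality.

**LEMMA 3.1.** *If $B$ is a complex symmetric matrix of order $m$ and $u$ is uniform on the unit sphere of $\mathbb R^m$, then for $t>0$*

$$\Pr\bigl(|m\,u^TBu-\operatorname{trace}B|>48(\sqrt t\,\|B\|_F+t\|B\|_2)\bigr)\le4e^{-t}.$$

*Proof.* First let $B\ne0$ be real. Put $B_0=B-m^{-1}(\operatorname{trace}B)I$ and $\theta=\min(\sqrt t/\|B\|_F,\,1/(8\|B\|_2))$. A standard Gaussian vector can be written $x=\|x\|_2u$ with independent factors, and $\mathbb E\|x\|_2^2=m$. By Jensen's inequality,

$$\mathbb E\,e^{\pm\theta m\,u^TB_0u}\le\mathbb E\,e^{\pm\theta x^TB_0x}\le e^{2\theta^2\|B_0\|_F^2}\le e^{2t}.$$

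The middle step uses $\operatorname{trace}B_0=0$ and the bound $\mathbb E\,e^{y(x_1^2-1)}\le e^{2y^2}$ for $|y|\le1/4$. Hence $|m\,u^TB_0u|\le3t/\theta\le24(\sqrt t\|B\|_F+t\|B\|_2)$ except with probability at most $2e^{-t}$. For complex $B$, treat the real and imaginary parts separately. □

Put

$$\rho_m=\frac mn\,q_m-s_m,\qquad \Psi_m(z,t)=\left(\frac{t\operatorname{Im}s_m(z)}{n\eta}\right)^{1/2}+\frac t{n\eta},$$

and let $\Omega=\{z:|z|\le n,\ \operatorname{Im}z\ge1/n\}$. We measure the error at index $m$ by the least number $T_m\ge1$ such that

$$|\rho_m(z)|+\eta|\rho_m'(z)|\le\Psi_m(z,T_m)\qquad\text{for all }z\in\Omega. \tag{3.3}$$

Block pivots require a second measure. Fix $\eta_*>0$ and a partition of the rows into consecutive blocks. Suppose that block $j$ has order $\beta$ and starts at the first row of $C_m$, and let $W$ be as in (2.2). Let $U_j\ge0$ be the least number such that

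$$\left\|\frac mn\,W^TG_m(i\eta_*)W-s_m(i\eta_*)I\right\|_2\le\Psi_m(i\eta_*,U_j). \tag{3.4}$$

**LEMMA 3.2.** *Let $A=Q\Lambda Q^T$ with $\Lambda$ fixed and nonsingular and $Q$ Haar distributed, and let $K=32\cdot10^4$. If $n$ exceeds an absolute constant then, with probability at least $1-n^{-n}$, every permutation and every partition satisfy*

$$\sum_mT_m\le Kn\log n,\qquad \sum_jU_j\le Kn\log n. \tag{3.5}$$

*Proof.* Fix the permutation and the partition. The distribution of $C$ is invariant under conjugation by $\operatorname{diag}(I_{n-m},V)$ for every orthogonal $V$. Let $\mathcal F_m$ be the $\sigma$-field of events invariant under these conjugations. It grows as $m$ decreases, and conditioning on it amounts to averaging over a Haar distributed $V$. The function $s_m$ is $\mathcal F_m$-measurable, $T_m$ is $\mathcal F_{m-1}$-measurable, and $U_j$ is $\mathcal F_{m-\beta}$-measurable.

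Condition on $\mathcal F_m$ and let $t\ge1$. Apply Lemma 3.1 to $G_m(z)$ and to $\eta G_m(z)^2$. By (3.1), at a given $z$ the left side of (3.3) is at most $96\Psi_m(z,t)$, except with probability at most $8e^{-t}$.

Take an $n^{-5}$-net of $\Omega$ with $O(n^{12})$ points. Moving $z$ by $n^{-5}$ within $\Omega$ changes the left side of (3.3) by $O(n^{-3})$, because $|\rho_m'|\le2\eta^{-2}$ and $|\rho_m''|\le4\eta^{-3}$. It changes $\Psi_m(z,t)\ge n^{-2}$ by a factor $1+O(n^{-4})$. So the bound $96\Psi_m(z,t)$ on the net gives the bound $100\Psi_m(z,t)\le\Psi_m(z,10^4t)$ on $\Omega$. Consequently, for large $n$,

$$\Pr(T_m>10^4t\mid\mathcal F_m)\le O(n^{12})e^{-t},\qquad \mathbb E\bigl(e^{T_m/(2\cdot10^4)}\mid\mathcal F_m\bigr)\le n^{13}.$$

Successive conditioning and Markov's inequality show that the first bound in (3.5) fails with probability at most $n^{13n}n^{-16n}=n^{-3n}$.

The unit sphere of $\mathbb R^\beta$ has a $1/4$-net with at most $9^\beta$ points. The 2-norm of a real symmetric matrix is at most twice the largest modulus of its quadratic form on such a net [15, Chap. 4], so for a complex symmetric matrix a factor 4 suffices. Lemma 3.1 now gives

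$$\Pr(U_j>4\cdot10^4t\mid\mathcal F_m)\le4\cdot9^\beta e^{-t},\qquad \mathbb E\bigl(e^{U_j/(8\cdot10^4)}\mid\mathcal F_m\bigr)\le40^\beta.$$

Hence the second bound fails with probability at most $40^nn^{-4n}\le n^{-3n}$. Finally, sum over the $n!$ permutations and the $2^{n-1}$ partitions. □

### 3.2. Propagation.

The rest of this section is deterministic. For $M\ge2$ let

$$\mathcal K_M=\{w:|w|\le M,\ \operatorname{Im}w\ge1/M\}.$$

Every $w\in\mathcal K_M$ satisfies $|1/w|\le M$ and $\operatorname{Im}(1/w)\le-M^{-3}$. The next lemma shows that a small shift of $z$ almost compensates for deleting a row and column.

**LEMMA 3.3.** *Let $m\ge2$, $z\in\Omega$, $n\eta\ge2M$, and $w=s_m(z)\in\mathcal K_M$. Then, with $B_M$ depending only on $M$,*

$$\left|s_{m-1}\Bigl(z+\frac1{nw}\Bigr)-w\right|\le B_M\,T_m^{1/2}(n\eta)^{-3/2}.$$

*Proof.* Implied constants depend only on $M$. The shift has modulus at most $M/n\le\eta/2$. For $|\zeta-z|\le\eta/2$ and real $\lambda$ we have $|\lambda-\zeta|\ge|\lambda-z|/2$, so

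$$|s_{m-1}''(\zeta)|\le16\eta^{-2}\operatorname{Im}s_{m-1}(z)=O(\eta^{-2}).$$

Cauchy's estimate and (3.2) give $|s_{m-1}'(z)-s_m'(z)|\le4/(n\eta^2)$. By Taylor's theorem and (3.2),

$$s_{m-1}\Bigl(z+\frac1{nw}\Bigr)-w=\frac1n\left(\frac{s_m'}{s_m}-\frac{q_m'}{q_m}\right)(z)+O\bigl((n\eta)^{-2}\bigr).$$

Now

$$\frac{s_m'}{s_m}-\frac{q_m'}{q_m}=\frac1{s_m}\left(\frac{q_m'}{q_m}\rho_m-\rho_m'\right).$$

Put $\theta=(T_m/(n\eta))^{1/2}$. By (3.1) and (3.3), this expression has modulus at most

$$\eta^{-1}\min\bigl(2,\ M(\sqrt M\,\theta+\theta^2)\bigr)=O(\theta/\eta).$$

The Taylor remainder is absorbed because $T_m\ge1$ and $n\eta\ge1$. □

We next find starting points from which repeated shifts lead to the origin. This is where indefiniteness is used. Let $\mathcal P_\gamma$ be the set of probability measures on $[-1,1]$ giving mass at least $\gamma$ to each of $[-1,-\gamma]$ and $[\gamma,1]$. For $\nu\in\mathcal P_\gamma$ and $\operatorname{Im}\omega>0$ put

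$$g(\omega)=\int\frac{x}{1-x\omega}\,d\nu(x),\qquad f(\omega)=-\omega g(\omega).$$

Then $\operatorname{Im}g>0$. If $\nu$ is the eigenvalue distribution of $A$, then $g=s_n$.

**LEMMA 3.4.** *For each $\nu\in\mathcal P_\gamma$ there are a closed disk $\Delta$ in the open upper half-plane, a number $t_0\in(0,1)$, and a number $0<\sigma<\min(t_0,1-t_0)$ with the following property. For every continuous $h:\Delta\to\mathbb C$ with $|h|\le\sigma$, the equation $f(\omega)=t_0+h(\omega)$ has a solution in $\Delta$.*

*Proof.* Let $\phi(\omega)=\int x|1-x\omega|^{-2}d\nu(x)$, so that $\operatorname{Im}f=-(\operatorname{Im}\omega)\phi$. The integral

$$\int_{-\infty}^0\frac{\gamma x}{|1-x(\xi+i\gamma)|^2}\,d\xi$$

equals $x^{-1}\arctan(\gamma x)\le\gamma$ for $0<x\le1$, and it is at most $-\pi/2$ for $-1\le x<0$. Its average with respect to $\nu$ is therefore at most $\gamma-\pi\gamma/2<0$, so $\phi$ takes a negative value. By symmetry it also takes a positive value. Hence $f$ is nonconstant and is real somewhere.

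Wherever $f$ is real we have $\phi=0$, and then

$$f(\omega)=\int\frac{x^2|\omega|^2}{|1-x\omega|^2}\,d\nu>0,\qquad 1-f(\omega)=\int\frac{d\nu}{|1-x\omega|^2}>0.$$

By the open mapping theorem the range of $f$ contains a real interval. Since $f$ has only countably many critical values, there is a point $\omega_0$ with $t_0=f(\omega_0)\in(0,1)$ and $f'(\omega_0)\ne0$.

Choose $\Delta$ with center $\omega_0$ and radius $r$ so small that

$$|f(\omega)-t_0-f'(\omega_0)(\omega-\omega_0)|\le|f'(\omega_0)|r/2\qquad\text{on }\Delta.$$

Take a positive $\sigma<\min(t_0,1-t_0,|f'(\omega_0)|r/2)$. The map $\omega\mapsto\omega-(f(\omega)-t_0-h(\omega))/f'(\omega_0)$ takes $\Delta$ into itself, and Brouwer's theorem supplies a fixed point. □

**THEOREM 3.5.** *For each $\gamma$ there is an $a\in(0,1)$ with the following property. Suppose that $A$ is $\gamma$-indefinite of order $n\ge1/a$, that the ordering satisfies $\sum_mT_m\le Kn\log n$, and that $(\log n)/(an)\le\eta_*\le a$. Then at least $an$ indices $m$ satisfy*

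$$\operatorname{Im}s_m(i\eta_*)\ge a,\qquad |s_m(i\eta_*)|\le1/a. \tag{3.6}$$

*Proof.* The set $\mathcal P_\gamma$ is weakly compact, and the assertion becomes weaker as $a$ decreases. It is therefore enough to find, for each $\nu\in\mathcal P_\gamma$, an $a$ that works whenever the eigenvalue distribution of $A$ lies in some neighborhood of $\nu$.

Take $g,f,\Delta,t_0,\sigma$ from Lemma 3.4. Choose $M\ge2$ so that $|\omega|\le M$, $|g|\le M/2$, and $\operatorname{Im}g\ge2/M$ on $\Delta$. Put

$$\epsilon=\min\Bigl(\frac1M,\frac\sigma{4M^3}\Bigr),\qquad \tau=\frac1{2M^3},\qquad H=\frac{4K}\sigma\log n,\qquad N=n\eta_*.$$

The neighborhood is defined by $\max_\Delta|s_n-g|<\epsilon/2$. It is weakly open because $x/(1-x\omega)$ is uniformly continuous on $[-1,1]\times\Delta$. Below, $a$ is taken sufficiently small in terms of $\nu$. This makes $n$ and $N$ large, and makes $\eta_*$ and $H/N\le4Ka/\sigma$ small.

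*Choice of indices.* Call $k$ *regular* if

$$\sum_{j=1}^JT_{k+j}\le HJ\qquad\text{for }1\le J\le n-k. \tag{3.7}$$

To count the irregular indices, take the smallest one, $k$, and a $J$ violating (3.7). Discard $k,\dots,k+J-1$ and repeat. The intervals $\{k+1,\dots,k+J\}$ so obtained are disjoint, so at most $\sum_mT_m/H\le\sigma n/4$ indices are discarded. Hence at least $\sigma n/2$ regular indices satisfy

$$|t-t_0|\le\sigma/2,\qquad\text{where } t=(n-k)/n.$$

Fix such a $k$. It suffices to prove that $s_k(i\eta_*)\in\mathcal K_M$.

*A family of paths.* For $k\le m\le n$ set $\eta_m=\eta_*+\tau(m-k)/n$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[0,\infty)$ and to 0 on $(-\infty,-\tau/n]$. For $\omega\in\Delta$ start from $z_n=\omega$ and $w_n=s_n(\omega)$. For $m=n,\dots,k+1$ define

$$z_{m-1}=z_m+\frac1{nw_m},\qquad w_{m-1}=w_m+\chi_m\bigl(s_{m-1}(z_{m-1})-s_m(z_m)\bigr), \tag{3.8}$$

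where $\chi_m=\chi(\operatorname{Im}z_m-\eta_m)$. The last term is taken to be zero when $\chi_m=0$.

We claim that $|w_m-g(\omega)|\le\epsilon$, and hence $w_m\in\mathcal K_M$, for all $m$. Suppose that this holds for the indices $n,\dots,m$. Then $|z_m|\le2M$, and in each step so far the gap $\operatorname{Im}z_l-\eta_l$ has decreased by at least $\tau/n$.

If $\chi_m>0$, all earlier gaps were therefore positive and all earlier cutoffs were 1. Thus $w_m=s_m(z_m)$. Moreover $\operatorname{Im}z_m\ge\eta_m/2$, so Lemma 3.3 applies. Whether or not $\chi_m>0$, we obtain

$$|w_{m-1}-w_m|\le3B_M\,T_m^{1/2}\bigl(N+\tau(m-k)\bigr)^{-3/2}.$$

By (3.7) and the Cauchy–Schwarz inequality, $\sum_{j\le J}T_{k+j}^{1/2}\le H^{1/2}J$. Since the weights $(N+\tau j)^{-3/2}$ decrease, summation by parts gives

$$\sum_{j=1}^{n-k}\frac{T_{k+j}^{1/2}}{(N+\tau j)^{3/2}}\le H^{1/2}\sum_{j\ge1}(N+\tau j)^{-3/2}\le\frac2\tau\Bigl(\frac HN\Bigr)^{1/2}.$$

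For small $a$ the total change in $w$ is thus at most $\epsilon/2$, which proves the claim by induction. The difference multiplying $\chi_m$ in (3.8) is continuous and bounded where $\chi_m>0$, so every $z_m$ and $w_m$ depends continuously on $\omega$.

*A path ending at $i\eta_*$.* By the claim, $|z_k-\omega-t/g(\omega)|\le M^2\epsilon$. The continuous function

$$h(\omega)=g(\omega)\bigl(z_k(\omega)-i\eta_*\bigr)+f(\omega)-t_0$$

therefore satisfies $|h|\le|t-t_0|+M^3\epsilon+M\eta_*\le\sigma$. Lemma 3.4 gives an $\omega$ with $f(\omega)=t_0+h(\omega)$, that is, with $z_k=i\eta_*$.

The final gap of this path is zero, so all its earlier gaps are positive and all its cutoffs equal 1. Hence $s_k(i\eta_*)=w_k\in\mathcal K_M$. □

## 4. The lower bound.

The following lemma converts information on the resolvent into a lower bound for an elimination step.

**LEMMA 4.1.** *Let $S$, $W$, and $X_j$ be as in* (2.2), *and let $G=(S^{-1}-i\eta I)^{-1}$ with $\eta>0$. Suppose that*

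$$|v^TGv|\le\vartheta\operatorname{Im}(v^TGv)$$

*for every real $v$ in the range of $W$. Then all $\beta$ nonzero eigenvalues of $X_j$ have modulus at least $1/((\vartheta+1)\eta)$.*

*Proof.* Since $G=S(I-i\eta S)^{-1}$,

$$\operatorname{Im}G=\eta S^2(I+\eta^2S^2)^{-1},\qquad G-S=i\eta\,S(I-i\eta S)^{-1}S.$$

Both $\operatorname{Im}(v^TGv)$ and $|v^T(G-S)v|$ are therefore at most $\eta\|Sv\|_2^2$. It follows that $|v^TSv|\le(\vartheta+1)\eta\|Sv\|_2^2$ on the range of $W$. With $Z=(W^TS^2W)^{1/2}$, this says that

$$\|Z^{-1}(W^TSW)Z^{-1}\|_2\le(\vartheta+1)\eta.$$

The nonzero eigenvalues of $X_j$ are those of $Z(W^TSW)^{-1}Z$, which is the inverse of this matrix. □

*Proof of Theorem 2.1.* Take $a$ from Theorem 3.5 and choose $\epsilon>0$ with $(2\epsilon/a)^{1/2}+\epsilon\le a/4$. Set

$$R=\max\Bigl(\frac4a,\frac{2K}{a\epsilon}\Bigr),\qquad c=\frac{a^3}{40R},\qquad \eta_*=\frac{Rb\log n}{n}.$$

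The hypothesis on $b$ gives $(\log n)/(an)\le\eta_*\le a^3/40$. Assume that the event of Lemma 3.2 occurs, and consider any $b$-factorization. Associate the index $m$ with row $n-m+1$ of $PAP^T$.

By Theorem 3.5, at least $an$ rows have an index satisfying (3.6). By (3.5), the blocks with $U_j>\epsilon n\eta_*$ contain at most

$$b\,\frac{Kn\log n}{\epsilon n\eta_*}=\frac{Kn}{\epsilon R}\le\frac{an}2$$

rows. Call a block *good* if $U_j\le\epsilon n\eta_*$ and it contains a row whose index satisfies (3.6). The good blocks have total order at least $an/2$.

Consider a good block starting at index $m$ and containing an index $k$ that satisfies (3.6). By (3.2),

$$|s_m(i\eta_*)-s_k(i\eta_*)|\le\frac b{n\eta_*}\le\frac a4.$$

In particular $\operatorname{Im}s_m(i\eta_*)\le2/a$, so the right side of (3.4) is at most $a/4$. For every real unit vector $v$ in the range of $W$, the number $(m/n)v^TG_m(i\eta_*)v$ is thus within $a/2$ of $s_k(i\eta_*)$. Its imaginary part is at least $a/2$ and its modulus is at most $2/a$.

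Lemma 4.1 applies with $\vartheta=4/a^2$. Every nonzero eigenvalue of $X_j$ therefore has modulus at least $a^2/(5\eta_*)$. Summing over the good blocks,

$$\sum_j\|X_j\|_*\ge\frac{a^3n}{10\eta_*}.$$

Since $\operatorname{trace}(A)\le n$, inequality (2.3) gives, for every modification,

$$\operatorname{trace}(E)\ge\frac{a^3n}{20\eta_*}-\frac n2\ge\frac{a^3n}{40\eta_*}=\frac{cn^2}{b\log n}.$$

Finally, let $\Pi_j$ be the coordinate projector onto block $j$. Then $X_j=L\Pi_jL^{-1}(PAP^T)$, so $\|X_j\|_2\le\kappa_2(L)$. A good block has $\|X_j\|_2\ge a^2/(5\eta_*)\ge cn/(b\log n)$, which completes the proof. □

## 5. Comparison with factorization without pivoting.

We now show that in the trace norm the lower bound is nearly attained with $P=I$ and $1\times1$ pivots.

If $B$ is a real matrix with $m$ columns and $u$ is uniform on the unit sphere, then $\mathbb E\|Bu\|_2^2=\|B\|_F^2/m$ and $\mathbb E\|Bu\|_2^4\le3(\mathbb E\|Bu\|_2^2)^2$. The Paley–Zygmund inequality gives

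$$\Pr\bigl(\|Bu\|_2\ge\|B\|_F/(2\sqrt m)\bigr)\ge3/16. \tag{5.1}$$

The next lemma is a spherical version of a Gaussian estimate of Aizenman, Peled, Schenker, Shamis, and Sodin [1]. We include a short proof. All constants in this section are absolute unless stated otherwise.

**LEMMA 5.1.** *If $B$ is a nonsingular real symmetric matrix of order $k$ and $u$ is uniform on the unit sphere, then for $x>0$*

$$\Pr\bigl(\|Bu\|_2\ge x|u^TBu|\bigr)=O(\sqrt k/x).$$

*Proof.* We may assume that $k\ge2$ and $x\ge2$. Let $v$ be uniform among the unit vectors orthogonal to $u$. Put $u_\theta=u\cos\theta+v\sin\theta$ and $\psi(\theta)=u_\theta^TBu_\theta$.

On the event in question, the component of $Bu$ orthogonal to $u$ has norm at least $x|\psi(0)|/2$. Since $\psi'(0)=2v^TBu$, inequality (5.1) shows that $|\psi'(0)|\ge x|\psi(0)|/(2\sqrt k)$ with conditional probability at least $3/16$. It remains to prove that $\Pr(|\psi'(0)/\psi(0)|\ge y)=O(1/y)$.

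Almost surely $e^{2i\theta}\psi(\theta)$ is a nonzero polynomial of degree at most 2 in $e^{2i\theta}$. Summing over its roots $\zeta$,

$$|\psi'(\theta)/\psi(\theta)|\le2+2\sum_\zeta|e^{2i\theta}-\zeta|^{-1}.$$

The left side is thus at least $y$ only on a subset of $[0,2\pi]$ of measure $O(1/y)$. Its distribution does not depend on $\theta$, so averaging over $\theta$ finishes the proof. □

**THEOREM 5.2.** *Let $A=Q\Lambda Q^T$ have order $n\ge2$, where $\Lambda$ is fixed and nonsingular, $\|\Lambda\|_2\le1$, and $Q$ is Haar distributed. Almost surely $A=LDL^T$ with $D=\operatorname{diag}(d_k)$ diagonal. For $0<p<1$, the modification $F=\operatorname{diag}(\max(-d_k,0))$ satisfies*

$$\operatorname{trace}(E)=O\bigl(p^{-1}n^2\log(n/p)\bigr)$$

*with probability at least $1-p$.*

*Proof.* We may take $\Lambda$ diagonal. Each leading principal minor of $A$ is a polynomial in $Q$ that is nonzero at every diagonal orthogonal matrix. It is therefore nonzero almost everywhere on both components of the orthogonal group, and the factorization exists.

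Let $A_k$ be the leading $k\times k$ submatrix of $A$, let $S_k$ be the Schur complement before step $k$, and put $y_k=L^{-T}e_k$. Apart from zero entries,

$$y_k=\frac{A_k^{-1}e_k}{e_k^TA_k^{-1}e_k},\qquad Ay_k=S_ke_1.$$

The distributions of $A_k$ and of $S_k$ are each invariant under orthogonal conjugation. By (5.1), the inequality $\|S_ke_1\|_2\le\|y_k\|_2$, and Lemma 5.1,

$$\frac3{16}\Pr(\|S_k\|_F\ge x)\le\Pr\Bigl(\|S_ke_1\|_2\ge\frac x{2\sqrt n}\Bigr)\le\Pr\Bigl(\|y_k\|_2\ge\frac x{2\sqrt n}\Bigr)=O(n/x).$$

Thus $\Pr(\|S_k\|_F\ge x)\le K_1n/x$ for a constant $K_1$.

Put $x_0=2K_1n^2/p$. With probability at least $1-p/2$, every $\|S_k\|_F$ is less than $x_0$. Integrating the tail bound gives

$$\mathbb E\sum_k\min(\|S_k\|_F,x_0)\le K_1n^2\bigl(1+\log(2n/p)\bigr).$$

By Markov's inequality, $\sum_k\|S_k\|_F=O(p^{-1}n^2\log(n/p))$ with probability at least $1-p$. Each $X_k$ has rank 1 and is a difference of consecutive Schur complements, so

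$$\operatorname{trace}(E)\le\sum_k\|X_k\|_F\le2\sum_k\|S_k\|_F.\qquad\square$$

For a $\gamma$-indefinite matrix the trace norm distance $\mu_*(A,0)$ is the sum of the moduli of the negative eigenvalues, which lies between $\gamma^2n$ and $n$. Also $\|E\|_*=\operatorname{trace}(E)$. For fixed $\gamma$ and $p$ and large $n$, Theorems 2.1 and 5.2 therefore give

$$\frac{c_1n}{\log n}\le\min\frac{\|E\|_*}{\mu_*(A,0)}\le c_2\,n\log n \tag{5.2}$$

with probability at least $1-p-n^{-n}$. The minimum is over all 2-factorizations and their modifications, and the positive constants $c_1,c_2$ depend only on $\gamma$ and $p$. In this measure, optimal pivoting improves on no pivoting by a factor of at most $O(\log^2n)$.

## 6. Concluding remarks.

The bounds of [4] guarantee a good modified Cholesky factorization when $L$ is well conditioned. Theorem 2.1 shows that on large $\gamma$-indefinite matrices with random eigenvectors this condition cannot be met, since every 2-factorization has $\kappa_2(LL^T)$ at least of order $n^2/\log^2n$. It also shows that the perturbation itself, and not only the bound on it, is large. Larger pivot blocks can give a bounded ratio only if $b$ is at least of order $n/\log n$.

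The hypotheses cannot simply be dropped. For negative definite matrices Algorithm MC with a small tolerance is nearly optimal [4, section 5]. Without the condition $F\succeq0$ one could take $F=-D$, which gives $E=-A$ and discards the matrix altogether.

The theorem does not cover algorithms that perturb the diagonal during the elimination, or the algorithms of [5] that first reduce $A$ to tridiagonal form. Our constants come from a compactness argument, so we make no prediction for the orders $n\le100$ tested in [4].

Two questions remain. One is to close the logarithmic gap in (5.2). The other is whether the exponent of $n$ in (2.5) is also sharp for the Frobenius norm and the 2-norm; we have proved sharpness only for the trace norm.
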